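# ON REPEATED CONTINUOUS VARIATIONS AND BRESSAN'S OBSTRUCTION IN FINITE AND INFINITE DIMENSIONAL SPACES

Claude

*Autonomous unpublished manuscript*

By an example of Bressan, strong transversality of a Boltyanskii cone and a Clarke cone does not imply nonseparation. We show that in finite dimensions this obstruction disappears for control variations of finite order which can be repeated, even if they are merely continuous in their parameter. The main result is a high-order maximum principle for all such variations, with the limiting normal cone to an arbitrary closed target. The dynamics is measurable in time, Lipschitz in the state, and smooth in the state near the variations. In Hilbert space the statement is false, even for polynomial dynamics and a target with a uniform tangent cone of codimension two.

**2020 Mathematics Subject Classification:** 49K15, 49J52, 49K27.

**Key words:** high-order variations, uniform tangent cone, nonseparation of sets, limiting normal cone, Pontryagin maximum principle.

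**1. Introduction.** The maximum principle has been generalized along two lines, which Sussmann [17] calls type T and type L. Proofs of type T use the Brouwer theorem. They admit high-order variations (cf. [12], [5]), of which they need only continuity in a parameter, and they approximate the target by a cone of Boltyanskii type. Proofs of type L use penalization and a passage to the limit. They admit every closed target, with its Clarke or limiting normal cone (cf. [18]).

There is a geometric obstruction to joining these lines. Two sets are *locally separated* at a common point if it is isolated in their intersection. Two convex cones $C_1,C_2\subset R^n$ are *strongly transversal* if $C_1-C_2=R^n$ and $C_1\cap C_2\ne\{0\}$. Bressan [6] found locally separated subsets of $R^4$ such that a Boltyanskii cone to the first and the Clarke cone to the second are strongly transversal. Sussmann [16] deduced that maximum principles of type T for non-Lipschitz systems can fail with the Clarke normal cone. Recent high-order results such as [1] still use Boltyanskii cones. Motta, Palladino and Rampazzo [13] reach the Clarke cone for targets which are locally prox-regular or locally contain that cone. Second-order conditions with limiting normals are known for smooth maps [2].

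Krastanov and Ribarska [11] obtained nonseparation in every Banach space from *uniformity*: a tangent direction has to be available at all nearby points of the set (cf. also [9]). A continuous high-order variation carries no such information. It is defined only along the reference trajectory, and nothing is known about its small increments. For instance, it may trace a tight helix around its nominal direction.

We show that in $R^n$ *repetition creates the missing uniformity*. Suppose that a continuous variation of finite order can be performed on arbitrarily many disjoint time intervals near a given time, and that the dynamics is smooth in the state there. Then the variation may be used together with the limiting normal cone to any closed target, and one multiplier serves all such variations (Theorem 3.6). Outside a countable set of times, repeatability is automatic. Neither repeatability nor continuity can be dropped. Finite dimension cannot be dropped either, even under the quasisolidity condition of [11] (Theorem 4.1). As our definition permits, the variations in these counterexamples exist along a sequence of sizes. We do not know whether finite order and smoothness are necessary.

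The paper is arranged as follows. In Section 2 we prove that a sum of sufficiently many paths contains a straight segment, and deduce uniformity on any finite number of scales. In Section 3 we treat all remaining scales by a test control, and obtain the maximum principle and a nonseparation theorem. Section 4 contains the counterexamples.

**2. A uniformity property.** According to [11], a cone $C$ is a *uniform tangent cone* to a closed set $S$ at $x_0$ if for every $\eta>0$ there is a neighborhood of $x_0$ with the following property: for each $x\in S$ in it and each $v\in C$ with $|v|\le1$, the distance $d_S(x+tv)$ is at most $\eta t$ for all small $t>0$. The next definition is a version of this notion for maps and for finitely many scales. It is recursive in $L$.

**Definition 2.1.** *Let $\mathcal F$ be a set of maps $R^n\to R^n$ and let $x,b,v\in R^n$. We call $\mathcal F$ $\eta$-uniform along $v$ at $(x,b)$ on the scales $\rho_0\ge\dots\ge\rho_L>0$ in the following cases.*

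*(a) $L=0$, and some $\Phi\in\mathcal F$ satisfies $|\Phi(x')-x'-b|\le\eta\rho_0$ whenever $|x'-x|\le\rho_0$.*

*(b) $L\ge1$, and there are $b',v'$ with $|b'-b|\le\eta\rho_0$ and $|v'-v|\le\eta$ such that, whenever $|x'-x|\le\rho_0$ and $c\in[0,\rho_0]$, the set $\mathcal F$ is $\eta$-uniform along $v$ at $(x',b'+cv')$ on the scales $\rho_1,\dots,\rho_L$.*

**Definition 2.2.** *A $\delta$-family is a continuous map $[0,1]\times R^n\ni(s,x)\mapsto\Phi^s(x)=x+a^s(x)$ in which every $a^s$ is $\delta$-Lipschitz. The $\delta$-families $\Phi_1,\dots,\Phi_K$ form a $(\delta,\eta,\rho)$-chain along $v$ from $x$ with shift $b=b_1+\dots+b_K$ if*

$$|a_j^s(x_j)-b_j-c_j(s)v|\le\eta\rho,\qquad x_j:=x+b_1+\dots+b_{j-1},$$

*for all $j,s$, where $c_j:[0,1]\to[-\rho,\rho]$ is continuous, $c_j(0)=-\rho$ and $c_j(1)=\rho$. The compositions of the chain are the maps $\Phi_K^{s_K}\circ\dots\circ\Phi_1^{s_1}$.*

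For fixed $K$ and $\delta\le1$, such a composition differs from the identity by an $O(\delta)$-Lipschitz map. If $z=x_1+O(\rho)$ and $a_j^{s_j}(x_j)=b_j+O(\rho)$, then the intermediate points are $x_j+O(\rho)$. Hence

$$\Phi_K^{s_K}\circ\dots\circ\Phi_1^{s_1}(z)-z=\sum_j a_j^{s_j}(x_j)+O(\delta\rho).\tag{1}$$

The following lemma rests on the mountain climbing argument (cf. [19]). It is related to the theorem of [3] on interior points of sums of continua. Here we need a segment of prescribed length, for paths which may be different and arbitrarily flat.

**Lemma 2.3.** *Let $M=18^n$. Let $(c_j,y_j):[0,1]\to[-1,1]\times R^n$, $j=1,\dots,2M$, be piecewise linear paths with $c_j(0)=-1$ and $c_j(1)=1$. Then there are continuous functions $s_j:[0,1]\to[0,1]$ and vectors $\beta,\gamma$ such that $c(\theta):=\sum_jc_j(s_j(\theta))$ runs within $[-1,1]$ from $-1$ to $1$, and*

$$\sum_jy_j(s_j(\theta))=\beta+c(\theta)\gamma\quad\text{for all }\theta .$$

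*In particular, $|\beta|,|\gamma|\le2M\max_{j,s}|y_j(s)|$.*

**Proof.** Call a piecewise linear path an *arc* if its first coordinate runs within an interval of length $2$ from the left end to the right end. A *combination* of arcs is a sum of piecewise linear, not necessarily monotone, reparametrizations of them which is again an arc.

We claim that, given $18Q$ arcs $(c_j,z_j)$ in $R^2$, there are a number $\gamma$ and $Q$ combinations with disjoint sets of indices, on each of which $z-\gamma c$ is constant.

Let $\gamma$ be a median of the numbers $(z_j(1)-z_j(0))/2$. Replace $z_j$ by $z_j-\gamma c_j$, and subtract a constant so that $z_j(0)=0$. The arcs then split into two classes of $9Q$, with $z_j(1)\ge0$ in the first and $z_j(1)\le0$ in the second. In each class call *small* the $5Q$ arcs with the least oscillation of $z_j$. Let $\omega$ be the largest oscillation of a small arc. In a class where $\omega$ is attained, the other $4Q$ arcs have oscillation at least $\omega$; call them *large*. Form $Q$ disjoint groups, each consisting of five small arcs of each class and four large arcs.

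In a group, traverse five small arcs one after another. Take the next one from the second class if the current sum of the $z_j$ is nonnegative, and from the first class otherwise. The sum is a path $(c',z')$ with $|z'|\le2\omega$, along which $c'$ increases by $10$. Next traverse the four large arcs one after another, each from a minimum point of $z_j$ to a maximum point. The sum is a path $(c'',z'')$ with $z''(1)-z''(0)\ge4\omega$, and the oscillation of $c''$ is at most $8$.

The piecewise linear function
$$(s,r)\mapsto z'(s)+z''(r)-z''(0)-2\omega$$
on $[0,1]^2$ is nonpositive for $r=0$ and nonnegative for $r=1$. Its zero set therefore contains a polygonal path from the side $s=0$ to the side $s=1$. Along this path $z'+z''$ is constant, while $c'+c''$ increases by at least $2$. A subpath is the required combination, and the claim follows.

Apply the claim $n$ times, starting with the first $M$ arcs and treating one coordinate of $y$ at each step. The linear relations obtained earlier persist, since their slopes are common to all arcs. We end with one combination on which $y$ is an affine function of $c$. Freeze the unused arcs among the first $M$ at points where $c_j=0$. The range of $c$ is then an interval of length $2$ in $[-M,M]$. Freeze the last $M$ arcs so as to move it to $[-1,1]$. □

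**Theorem 2.4.** *For every $v\in R^n$ and $L\ge0$ there exist $K$ and $C$ with the following property. Let $0<\delta\le\eta\le1/C$, and let*

$$\delta\rho_l/\eta\le\rho_{l+1}\le\rho_l,\qquad l=0,\dots,L-1.$$

*Then the compositions of any $(\delta,\eta,\rho_0)$-chain of length $K$ along $v$, from $x$ with shift $b$, form a set which is $C\eta$-uniform along $v$ at $(x,b)$ on the scales $\rho_0,\dots,\rho_L$.*

**Proof.** For $L=0$ take $K=1$, $C=2$ and a parameter $s$ with $c_1(s)=0$.

Let $K'$ correspond to $L-1$. Put $K=2M(K'+1)$ and $\rho=\rho_0$. Split the chain into consecutive groups of $2M$ families, numbered $i=0,\dots,K'$. Consider the paths

$$\bigl(c_j(s)/\rho,\ a_j^s(x_j)-b_j-c_j(s)v\bigr).$$

Interpolate them piecewise linearly, with error at most $\delta$ in the first component and $\delta\rho$ in the second. Apply Lemma 2.3 to each group. Composing the $i$-th group with the parameters $s_j(\theta)$ gives an $O(\delta)$-family $\Theta_i^\theta$. By (1),

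$$\Theta_i^\theta(z)-z=B_i+\tilde c_i(\theta)v_i+O(\delta\rho)\tag{2}$$

for $z$ within $O(\rho)$ of the first point $x_j$ of the group. Here $\tilde c_i$ runs within $[-\rho,\rho]$ from $-\rho$ to $\rho$, $v_i=v+O(\eta)$, and $B_i$ differs by $O(\eta\rho)$ from the sum of the $b_j$ in the group.

Set $b'=\sum_iB_i$ and $v'=v_0$. Let $|x'-x|\le\rho$ and $c\in[0,\rho]$. Choose $\theta_0$ with $\tilde c_0(\theta_0)=c$. For $i\ge1$ restrict $\Theta_i$ to a parameter interval on which $\tilde c_i$ runs within $[-\rho_1,\rho_1]$ from $-\rho_1$ to $\rho_1$. Consider the families

$$\Theta_1\circ\Theta_0^{\theta_0},\ \Theta_2,\ \dots,\ \Theta_{K'}$$

with the shifts $B_0+cv_0+B_1,\ B_2,\dots,B_{K'}$. By (2), their errors relative to the direction $v$ are $O(\delta\rho+\eta\rho_1)=O(\eta\rho_1)$. So for some constant $C_1$ they form a $(C_1\delta,C_1\eta,\rho_1)$-chain from $x'$ with shift $b'+cv'$. The ratio $\delta/\eta$ is unchanged, and the induction hypothesis completes the proof. □

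**3. Applications.** We study the problem

$$\varphi(x(T))\to\min,\qquad \dot x=f(t,x,u(t)),\quad x(0)=x_0\in R^n,\quad x(T)\in S.\tag{3}$$

The following assumptions hold throughout this section. The set $S$ is closed and $\varphi$ is locally Lipschitz. Controls are measurable functions with values in a Borel subset $U$ of a Euclidean space. The function $f$ is Borel measurable, continuous in $u$, and Lipschitz in $x$ uniformly in $(t,u)$, and $f(t,0,u)$ is bounded.

The set $\mathcal U$ of controls is complete in the metric $\operatorname{dist}(u,u')=\operatorname{meas}\{u\ne u'\}$ (cf. [8]). We fix a control $\bar u$ whose trajectory $\bar x$ ends in $S$. A time $t_0$ is *smooth* if $f$ is $C^\infty$ in $x$ near $(t_0,\bar x(t_0))$, with each $x$-derivative bounded there uniformly in $(t,u)$.

We also fix an arbitrary sequence $\varepsilon_\nu\downarrow0$. For a control $u$ on $I=[a,b]\subset[0,T]$, its *displacement* is $d_I(u)=x(b)-\bar x(b)$, where $x$ is the trajectory of $u$ with $x(a)=\bar x(a)$.

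**Definition 3.1.** *The pair $(t_0,v)$ is a repeatable variation if there are $\alpha\in(0,1]$ and $R_0>0$ with the following property. For every positive integer $K$, every $\eta>0$ and all sufficiently small $\varepsilon=\varepsilon_\nu$, there are nonoverlapping intervals $I_1,\dots,I_K\subset[t_0-\eta,t_0+\eta]$ and paths $[0,1]\ni s\mapsto u_j^s$ of controls on $I_j$, continuous in measure, such that*

$$\operatorname{meas}\{u_j^s\ne\bar u\}\le\varepsilon^\alpha,\qquad|d_{I_j}(u_j^s)|\le R_0\varepsilon,$$

$$|d_{I_j}(u_j^0)|\le\eta\varepsilon,\qquad|d_{I_j}(u_j^1)-\varepsilon v|\le\eta\varepsilon .$$

*If this is required only for $K=1$, we call $(t_0,v)$ a variation.*

**Remark 3.2.** The exponent $\alpha$ expresses finite order. The paths on different intervals need not be related to one another. Ordinary needle variations at Lebesgue points are repeatable. So is every continuous family with displacement $\varepsilon v+o(\varepsilon)$ and duration $O(\varepsilon^{1/k})$ which keeps this expansion when moved by bounded multiples of $\varepsilon^{1/k}$. The definition is modelled on the movable variations of [12] and [5]. The role of movability is discussed in [4].

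**Lemma 3.3.** *For all $t_0$ outside a countable set, every variation $(t_0,v)$ is repeatable.*

**Proof.** Let $A_m$ be the set of variations with $\alpha=1/m$ and $R_0=m$, and let $(t_0,v)\in A_m$. Suppose that it is a limit of points of $A_m$ whose times differ from $t_0$. Then $K$ such points, close to $(t_0,v)$ and with distinct times, provide the required intervals and paths. Otherwise some rational box around $(t_0,v)$ meets $A_m$ only at the time $t_0$. Each $m$ and each box account for at most one such time. □

Let $J=[a,b]$ be a short interval near a smooth time. Denote by $P_t(y)$ the trajectory of $\bar u$ with $P_a(y)=\bar x(a)+y$. In the *moving frame* $x=P_t(y)$ the system becomes

$$\dot y=g(t,y,u):=DP_t(y)^{-1}\bigl(f(t,P_t(y),u)-f(t,P_t(y),\bar u(t))\bigr).$$

Thus $g(t,y,\bar u(t))=0$. On a fixed ball around $0$, the $y$-derivatives of $g$ have bounds independent of $J$. We extend $g$ to $R^n$ by a cutoff, which affects none of the trajectories used below. A continuous path of controls, each differing from $\bar u$ on a set of measure at most $\delta$, generates an $O(\delta)$-family of transition maps.

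The next lemma handles the scales which Theorem 2.4 does not reach. It is a quantitative relative of Sontag's universal nonsingular controls [14]. Choosing bases of maximal determinant is a device familiar from the work of Nagel, Stein and Wainger on vector fields.

**Lemma 3.4.** *For $\alpha\in(0,1]$ there are integers $K_0,N$, depending only on $n$ and $\alpha$, such that the following holds for $\eta\in(0,1)$ and all small $\varepsilon>0$. Let $I_1,\dots,I_{K_0}$ be successive nonoverlapping intervals in $J'=[a,a']\subset J$. Let $u_j$ be a control on $I_j$ with $\operatorname{meas}\{u_j\ne\bar u\}\le\varepsilon^\alpha$ which steers $y=0$ to within $\eta\varepsilon$ of $\varepsilon v$.*

*Then there is a control $w$ on $J'$, with $\operatorname{meas}\{w\ne\bar u\}=O(\varepsilon^3)$, which has the following property. Suppose that $\operatorname{meas}\{u\ne w\}\le\varepsilon^N$,*

$$\dot y=g(t,y,u),\quad\dot q=-D_yg(t,y,u)^{\top}q,\quad y(a)=O(\varepsilon),\quad q(a)=O(1),$$

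*and that almost everywhere on $J'$*

$$\langle q,g(t,y,u')-g(t,y,u(t))\rangle\le\varepsilon^N\quad\text{for all }u'\in U.\tag{4}$$

*Then $\langle q(a),v\rangle=O(\eta)$. The constants are independent of $\eta$ and $\varepsilon$.*

**Proof.** Put $k=\lceil1/\alpha\rceil$, $N=3^{k+1}$ and $\mu_l=\varepsilon^{3^{k+1-l}}$. Then $\mu_0=\varepsilon^N$, $\mu_{l-1}=\mu_l^3$ and $\mu_k=\varepsilon^3$.

Let $V$ be the space of polynomial vector fields of degree at most $N$, with a fixed basis $e_1,\dots,e_D$. For $t\in I_j$ let $\hat g(t)\in V$ be the Taylor polynomial of $g(t,\cdot,u_j(t))$ at $0$. For measurable $E\subset I_j$ put $Y_E=\int_E\hat g(t)\,dt$. Define

$$Q_1=D,\qquad Q_l=(D+1)Q_{l-1}+D,\qquad Q=Q_k,\qquad K_0=Q^{ND^2+1}.$$

*Choice of a block.* A block is a set of consecutive intervals $I_j$. For a block $G$, let $Z(G)$ consist of the vectors $\mu_0e_i$ and of all $Y_E$ with $E\subset I_j\in G$. This set is compact by Lyapunov's theorem. Let $\operatorname{vol}G$ be the largest absolute determinant of $D$ of its elements. For small $\varepsilon$ we have $\varepsilon^{ND}\le\operatorname{vol}G\le1$.

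Start with the block of all intervals and split it into $Q$ equal subblocks. If the volume of one of them is less than $\varepsilon^{1/D}$ times that of the block, pass to it and repeat. This can happen at most $ND^2$ times. We thus find a block $G$ whose $Q$ subblocks all have volume at least $\varepsilon^{1/D}\operatorname{vol}G$.

Let $X_1,\dots,X_D\in Z(G)$ realize $\operatorname{vol}G$, and let $G_1,\dots,G_D$ be any of these subblocks. By Cramer's rule, $X_i$ has coefficients of modulus at most $\varepsilon^{-1/D}$ in a basis realizing $\operatorname{vol}G_i$. Hence we can successively replace each $X_i$ by some $Y_i\in Z(G_i)$, dividing the absolute determinant by at most $D\varepsilon^{-1/D}$ at each step. By Cramer's rule again, every element of $Z(G)$ has coefficients $O(1/\varepsilon)$ in the basis $Y_1,\dots,Y_D$. We call this basis *adapted* to $G_1,\dots,G_D$.

*The control $w$.* Let $Y=Y_E$ with $E\subset I_j$. Lyapunov's theorem gives $E'\subset E$ with $\operatorname{meas}E'=\mu_l\operatorname{meas}E$ and $Y_{E'}=\mu_lY$. A *pulse of level $l$* for $Y$ consists in using $u_j$ on $E'$. For $Y=\mu_0e_i$ the pulse is empty.

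A *test of level $1$* occupies $D$ consecutive subblocks, which carry pulses of level $1$ for an adapted basis. A *test of level $l$* consists of $D+1$ tests of level $l-1$, separated by $D$ subblocks which carry pulses of level $l$ for an adapted basis. It occupies $Q_l$ subblocks. Let $w$ perform a test of level $k$ on $G$ and equal $\bar u$ outside the pulses.

*Brackets.* Let $u,y,q$ be as in the statement. The pair $(y,q)$ changes by $O(\mu_l)$ during a test of level $l$, and by $O(\varepsilon^3)$ on all of $J'$. Since $y=O(\varepsilon)$, replacing $g(t,\cdot,u_j(t))$ by $\hat g(t)$ changes its value and its derivative at $y$ by $O(\mu_0)$. Write $h_Y=\langle q,Y(y)\rangle$ and $[X,Y]=DY\,X-DX\,Y$. We claim that during every test of level $l$

$$h_B=O(\mu_l/\varepsilon)\quad\text{for all }B=[Y^1,[\dots,[Y^{l-1},Y^l]\dots]],\quad Y^i\in Z(G).\tag{5}$$

Let $l=1$, and let $Y=Y_E$ belong to the adapted basis. Outside a set of measure $\mu_0$, condition (4) gives $h_{\hat g(t)}\le O(\mu_0)$ on $E\setminus E'$ and $h_{\hat g(t)}\ge-O(\mu_0)$ on $E'$. Freezing $(y,q)$ at any moment of the test and integrating, we get

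$$(1-\mu_1)h_Y\le O(\mu_1),\qquad\mu_1h_Y\ge-O(\mu_1^2+\mu_0).$$

So $h_Y=O(\mu_1)$. This also holds for $Y=\mu_0e_i$. Expansion in the adapted basis gives (5).

Let $l>1$, and let $B$ have length $l-1$. We have $\dot h_B=h_{[g,B]}$. Hence, across a pulse of level $l$ for $Y$, the function $h_B$ changes by $\mu_lh_{[Y,B]}+O(\mu_l^2)$. During the two neighboring tests, $h_B=O(\mu_{l-1}/\varepsilon)=O(\mu_l^2)$. Thus $h_{[Y,B]}=O(\mu_l)$, which is trivially true for an empty pulse as well. Expansion in the adapted basis proves (5).

In particular, $h_B=O(\varepsilon^2)$ at the time $a$ for all these brackets of length at most $k$.

*Conclusion.* Fix $I_j\in G$ and write $\hat g(t)=\sum_i\gamma_i(t)X_i$ on $I_j$. Cramer's rule gives $|\int_E\gamma_i|\le1$ for all $E\subset I_j$, whence $\int_{I_j}|\gamma_i|\le2$.

We use the Chen–Strichartz formula [15], truncated at order $k$. Since $\int_{I_j}\|\hat g\|=O(\varepsilon^\alpha)$, it shows that the flow of $\hat g$ over $I_j$ sends $0$ to $e^\Omega(0)+O(\varepsilon^{\alpha(k+1)})$. Here $\Omega$ is a universal linear combination of the fields

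$$\int_{t_1<\dots<t_l}[\hat g(t_{\pi(1)}),[\dots,\hat g(t_{\pi(l)})]\dots]\,dt_1\cdots dt_l,\qquad l\le k,$$

where $\pi$ runs over permutations. The bounds on the $\gamma_i$ give $h_\Omega=O(\varepsilon^2)$ at the time $a$.

The flows of $\hat g$ and $g(t,\cdot,u_j(t))$ from $0$ differ by $O(\varepsilon^{\alpha(N+1)})$. The $C^1$ norm of $\Omega$ on the unit ball is $O(\varepsilon^\alpha)$, so $e^\Omega(0)=\Omega(0)+O(\varepsilon^\alpha|\Omega(0)|)$. Consequently both $\Omega(0)$ and $\Omega(y(a))$ equal $\varepsilon v+O(\eta\varepsilon+\varepsilon^{1+\alpha})$. Pairing with $q(a)$ and dividing by $\varepsilon$ completes the proof. □

**Lemma 3.5.** *Let $(t_i,v_i)$, $i=1,\dots,m$, be repeatable variations at smooth times. There are $\alpha,N,L,C$ such that for every small $\eta>0$ one can find arbitrarily small $\varepsilon>0$, scales $\varepsilon=\rho_0\ge\dots\ge\rho_L$ with $\rho_L\le\varepsilon^{2N}$, nonoverlapping intervals $J_i\subset[t_i-\eta,t_i+\eta]$ and sets $W_i$ of controls on $J_i$ with these properties:*

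*(a) the controls of $W_i$ differ from $\bar u$ on sets of measure $O(\varepsilon^\alpha)$, and they all begin with one control $w_i$ satisfying the conclusion of Lemma 3.4 for $v_i$;*

*(b) the set $\mathcal F_i$ of their transition maps in the moving frame is $C\eta$-uniform along $v_i$ at $(0,0)$ on the scales $\rho_0,\dots,\rho_L$.*

**Proof.** Let $2\alpha$ be the least exponent of the given variations. Take $K_0,N$ from Lemma 3.4 and put $L=\lceil4N/\alpha\rceil+1$. Take $K$ from Theorem 2.4 for $L-1$; its proof shows that $K$ does not depend on $v$. Put $K_1=K_0+1+K$. None of these numbers depends on $\eta$.

Given $\eta$, choose a large integer $P$ and a small $\eta'<\eta$. Apply Definition 3.1 with $mK_1P$ intervals and tolerance $\eta'$. Select the variation whose interval number $K_1P$ ends first, and keep its first $K_1P$ intervals. Every other variation has at most $K_1P$ intervals beginning before that moment. Discard those and continue. We obtain nonoverlapping intervals $J_i$, each containing $K_1P$ intervals of the $i$-th variation.

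Fix $i$, write $v=v_i$ and pass to the moving frame on $J_i$. This changes the displacements by $O(\eta'\varepsilon_\nu)$. Join the intervals in consecutive groups of $P$, and in each group traverse the $P$ paths one after another. Put $\varepsilon=P\varepsilon_\nu$. By (1), the $K_1$ resulting families $\mathrm{id}+a_j^s$ satisfy

$$|a_j^s(0)-s\varepsilon v|\le\bigl(O(1/P+\eta')+o(1)\bigr)\varepsilon\le\eta^2\varepsilon/K\tag{6}$$

for suitable $P,\eta'$ and all large $\nu$. Their controls differ from $\bar u$ on sets of measure at most $P\varepsilon_\nu^{2\alpha}\le\varepsilon^\alpha$.

Use the first $K_0$ groups, with $s=1$, to construct $w_i$. Let $W_i$ consist of $w_i$ followed by arbitrary members of the remaining $1+K$ paths, with $\bar u$ in the gaps. Set

$$\rho_1=\eta\varepsilon/K,\qquad\rho_{l+1}=\varepsilon^{\alpha/2}\rho_l\ \ (l\ge1),\qquad b'=K\rho_1v,\qquad v'=v.$$

Then $\rho_L\le\varepsilon^{2N}$ and $b'=O(\eta\rho_0)$.

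Let $|x'|\le\varepsilon$ and $c\in[0,\varepsilon]$. Freeze the first remaining family at $s=c/\varepsilon$. Restrict the last $K$ families to $s\in[0,2\rho_1/\varepsilon]$, with $c_j(s)=s\varepsilon-\rho_1$. Absorb the map of $w_i$ and the frozen map into the first of them. The map of $w_i$ moves points by $O(\varepsilon^3)$, and all base points are $O(\varepsilon)$. By (1) and (6), for small $\varepsilon$ we obtain an $(O(\varepsilon^\alpha),3\eta,\rho_1)$-chain from $x'$ with shift $b'+cv$. Theorem 2.4 applies to it on the scales $\rho_1,\dots,\rho_L$, which proves (b). □

Below, $\partial$ and $N_S$ denote the limiting subdifferential and the limiting normal cone, and $H(t,x,u,p)=\langle p,f(t,x,u)\rangle$. The next theorem is our main result.

**Theorem 3.6.** *Let $\bar u$ be a local solution of (3) with respect to the metric $\operatorname{dist}$. Then there exist $\lambda\ge0$, $\xi\in N_S(\bar x(T))$ and an absolutely continuous $p:[0,T]\to R^n$ such that*

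*(i) $\lambda+|\xi|=1$;*

*(ii) $-\dot p(t)\in\operatorname{co}\partial_xH(t,\bar x(t),\bar u(t),p(t))$ a.e.;*

*(iii) $H(t,\bar x(t),\bar u(t),p(t))=\max_{u\in U}H(t,\bar x(t),u,p(t))$ a.e.;*

*(iv) $-p(T)\in\lambda\,\partial\varphi(\bar x(T))+\xi$;*

*(v) $\langle p(t_0),v\rangle\le0$ for every repeatable variation $(t_0,v)$ at a smooth time.*

*In particular, the inequality in (v) holds for every variation at all smooth times outside a countable set.*

**Proof.** We use Clarke's maximum principle [7] for a free endpoint, in the form given by Theorem 6.2.1 of [18]. Let $(x^*,u^*)$ minimize $\Psi(x(T))+\int\ell(t,u(t))\,dt$, where $\Psi$ is locally Lipschitz, $\ell$ is bounded and measurable, and the control set may depend measurably on $t$. Then some $p$ satisfies (ii) along $(x^*,u^*)$ and $-p(T)\in\partial\Psi(x^*(T))$, and $u^*(t)$ maximizes $H-\ell$ a.e.

Fix finitely many repeatable variations $(t_i,v_i)$ at smooth times and a small $\eta$. Apply Lemma 3.5 with $\varepsilon$ small compared to $\eta$. Let $a_i$ be the left end of $J_i$. All constants below are independent of $\eta$ and $\varepsilon$. Put

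$$\Psi(x)=\max\{\varphi(x)-\varphi(\bar x(T))+\eta\varepsilon,\ d_S(x)\}.$$

We shall find $x^*,u^*,p$ satisfying (ii) along $(x^*,u^*)$, such that

$$\begin{gathered}\sup|x^*-\bar x|+\operatorname{dist}(u^*,\bar u)=O(\eta),\qquad\Psi(x^*(T))>0,\qquad-p(T)\in\partial\Psi(x^*(T)),\\ \sup_{u\in U}H(t,x^*,u,p)\le H(t,x^*,u^*,p)+\sqrt\eta\quad\text{a.e. outside }\textstyle\bigcup_iJ_i,\\ \langle p(a_i),v_i\rangle\le O(\sqrt\eta),\qquad i=1,\dots,m.\end{gathered}\tag{7}$$

*Step 1: descent through the scales.* Let $\mathcal U_0$ be the set of controls equal to $\bar u$ on $\bigcup_iJ_i$. For $u\in\mathcal U_0$ and $b=(b_1,\dots,b_m)$, let $x[u,b]$ be the trajectory of $u$ which in addition jumps by $b_i$ at the time $a_i$. It is Lipschitz in $(u,b)$ for bounded $b$. Put $y_i[u,b]=x[u,b](a_i-)-\bar x(a_i)$.

We say that $(u,b)$ has *level $l$* if $\Psi(x[u,b](T))\le\eta\rho_l$ and every $\mathcal F_i$ is $C\eta$-uniform along $v_i$ at $(y_i[u,b],b_i)$ on the scales $\rho_l,\dots,\rho_L$. The pair $(\bar u,0)$ has level $0$.

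Let $(u,b)$ have level $l<L$, and take $b_i',v_i'$ from Definition 2.1. On $\mathcal U_0\times[0,\rho_l]^m$ consider

$$F(u',c)=\Psi\bigl(x[u',(b_i'+c_iv_i')_i](T)\bigr)\ge0 .$$

We have $F(u,0)=O(\eta\rho_l)$. Ekeland's principle [8] gives a point $(u^*,c^*)$, at distance $O(\sqrt\eta\,\rho_l)$ from $(u,0)$, which minimizes

$$F(u',c)+\sqrt\eta\Bigl(\operatorname{dist}(u',u^*)+\sum_i|c_i-c_i^*|\Bigr).$$

Put $b_i^*=b_i'+c_i^*v_i'$. For small $\eta$ we have $c_i^*<\rho_l$ and $|y_i[u^*,b^*]-y_i[u,b]|\le\rho_l$. If $F(u^*,c^*)=0$, then $(u^*,b^*)$ has level $l+1$, and we continue. All pairs produced in this way are within $O(\varepsilon)$ of $(\bar u,0)$.

Suppose instead that $F(u^*,c^*)>0$. Represent the $i$-th jump by an inserted time interval of length one. On it use the dynamics $\dot x=b_i'+c(t)v_i'$, with $c(t)\in[0,\rho_l]$, and the running cost $\sqrt\eta\,|c(t)-c_i^*|$. Averaging $c(t)$ preserves the jump and does not increase the cost. So $(u^*,c^*)$ solves a free endpoint problem of the type recalled above.

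Its adjoint arc $p$ is bounded, and it is constant on the inserted intervals. As $c_i^*<\rho_l$, the maximum condition there gives $\langle p(a_i),v_i'\rangle\le\sqrt\eta$. Hence (7) holds with $x^*=x[u^*,b^*]$.

*Step 2: the last scale.* Suppose that we reach a pair $(u,b)$ of level $L$. On each $J_i$ insert into $u$ the control from $W_i$ supplied by Definition 2.1(a). This gives a control $\hat u\in\mathcal U$, whose trajectory $\hat x$ has no jumps.

We pass through the intervals $J_i$ in their order in time. At each $a_i$, the point $\hat x(a_i)$ differs from $x[u,b](a_i-)$ by $O(\eta\rho_L)\le\rho_L$. So Definition 2.1(a) applies, and the difference at the end of $J_i$ is again $O(\eta\rho_L)$. Therefore $\Psi(\hat x(T))=O(\eta\rho_L)\le\varepsilon^{2N}$.

Ekeland's principle on $\mathcal U$ gives $u^*$, with $\operatorname{dist}(u^*,\hat u)\le\varepsilon^N$, which minimizes $\Psi(x(T))+\varepsilon^N\operatorname{dist}(\cdot,u^*)$. Let $x^*$ be its trajectory. Since $\operatorname{dist}(u^*,\bar u)=O(\varepsilon^\alpha)$, the local optimality of $\bar u$ implies $\Psi(x^*(T))>0$. The corresponding adjoint arc $p$ satisfies the maximum condition up to $\varepsilon^N$ on all of $[0,T]$.

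In the moving frame on $J_i$ write $x^*=P_t(y)$ and $q=DP_t(y)^\top p$. Then $y(a_i)=O(\varepsilon)$, $q(a_i)=p(a_i)$, and $(y,q)$ satisfies the hypotheses of Lemma 3.4. Thus $\langle p(a_i),v_i\rangle=O(\eta)$, and (7) holds in this case too.

*Step 3: passage to the limit.* The subdifferential rule for a maximum gives

$$-p(T)\in\lambda\,\partial\varphi(x^*(T))+(1-\lambda)\,\partial d_S(x^*(T)),\qquad\lambda\in[0,1],$$

where $\lambda<1$ only if $d_S(x^*(T))=\Psi(x^*(T))>0$. At a point outside $S$, every element of $\partial d_S$ is a unit normal to $S$ at a nearest point. Hence the second term is a normal $\xi$ to $S$, at a point near $\bar x(T)$, with $|\xi|=1-\lambda$.

Take $\eta=2^{-j}$. The arcs $p$ are uniformly bounded and uniformly Lipschitz, so a subsequence of $(\lambda,\xi,p)$ converges. By the Borel–Cantelli lemma, almost every $t$ eventually lies outside $\{u^*\ne\bar u\}\cup\bigcup_iJ_i$. This yields (iii). It also yields (ii), by Mazur's lemma and the upper semicontinuity of $\operatorname{co}\partial_xH$ in $(x,p)$. The closedness of the graphs of $\partial\varphi$ and $N_S$ gives (iv) with $\xi\in N_S(\bar x(T))$. Condition (i) and the inequalities $\langle p(t_i),v_i\rangle\le0$ pass to the limit directly.

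The same closure argument shows that the triples satisfying (i)–(iv) form a compact subset of $R\times R^n\times C([0,T],R^n)$. Each inequality in (v) defines a closed subset of it, and we have proved that finitely many of these subsets always intersect. Hence they all intersect. The last assertion follows from Lemma 3.3. □

For reachable sets we recover the nonseparation statement which Bressan's example refutes for general sets.

**Corollary 3.7.** *Let all times be smooth. Let $C^{\mathcal R}$ be the convex cone generated by the repeatable variations, transported to the time $T$ by the linearized equation. If $C^{\mathcal R}$ and the Clarke tangent cone $C^S$ to $S$ at $\bar x(T)$ are strongly transversal, then the reachable set at the time $T$ and $S$ are not locally separated at $\bar x(T)$.*

**Proof.** Suppose that they are, and take $0\ne v\in C^{\mathcal R}\cap C^S$. Then $\bar u$ is a local solution of (3) for $\varphi=-\langle v,\cdot\rangle$. Theorem 3.6 gives $p(T)=\lambda v-\xi$, where $p(T)$ is nonpositive on $C^{\mathcal R}$ and $\xi$ is nonpositive on $C^S$. Evaluation at $v$ gives $\lambda=0$. So the unit vector $\xi$ is nonnegative on $C^{\mathcal R}-C^S=R^n$, which is impossible. □

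**4. A counterexample in Hilbert space.** Lemma 2.3 uses more paths than there are dimensions. In Hilbert space every repetition can wind in a plane of its own, and the obstruction returns.

**Theorem 4.1.** *There is a problem of the form (3) in a separable Hilbert space, with a linear cost and a local solution $\bar u$, such that:*

*(a) near $\bar x$ the function $f$ is a polynomial in $x$ with bounded coefficients;*

*(b) a closed subspace of codimension two is a uniform tangent cone to the closed target $S$ at $\bar x(T)$;*

*(c) for the sequence $\varepsilon_k=2^{-2^k}$, no triple $(\lambda,\xi,p)$ satisfies (i)–(v), even with $\xi$ in the Clarke normal cone.*

Property (b) implies the quasisolidity condition of [11].

**Proof.** *The system.* Put $\ell_k=\varepsilon_k^{1/100}$, $R_k=2^{-k}\varepsilon_k$ and $h_k=16^{-k}\varepsilon_k$ for $k\ge k_0$, where $k_0$ is large. In $[0,1]$ choose disjoint intervals $I_{k,j}$, $j=1,\dots,2k$, of length $3\ell_k$, which tend to $0$ as $k\to\infty$. We call $k$ the *generation* of $I_{k,j}$.

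The state is
$$(\tau,r,\sigma_1,\sigma_2,z,y)\in R^4\times(R^2\times\mathbb C)\times l_2(\mathbb C).$$
The controls are $u_0\in[0,1]$, $u_1\in R^2\times\mathbb C$ with $|u_1|\le2$, $u_2\in\{0,1\}$ and $c\in[-1,1]$. Let

$$\gamma_k(c)=\bigl(1,\ c,\ e^{2\pi ic\varepsilon_k/h_k}\bigr).$$

At all times $\dot\tau=u_0$. On the first and last thirds of $I_{k,j}$ we set $\dot z=u_1$. On the middle third, with $\zeta=z/\ell_k$, we set

$$\dot r=\ell_k^2|\zeta-u_2\gamma_k(c)|^2+\frac{R_k}{\ell_k}\zeta_1^2,\qquad\dot\sigma=\frac{\varepsilon_k}{\ell_k}\zeta_1^4\zeta_2,\qquad\dot y_j=\frac{R_k}{\ell_k}\zeta_1^4\zeta_3,$$

where $\sigma$ means $\sigma_1$ for $j\le k$ and $\sigma_2$ for $j>k$. All other derivatives vanish.

Take $T=1$, $x_0=0$, $\varphi=r-\tau$ and $\bar u=0$, so that $\bar x=0$. The right-hand side is a polynomial in $z$ with bounded coefficients, which is (a). Since $|z|\le2$ on all trajectories, a cutoff makes it globally Lipschitz.

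On $I_{k,j}$ use $u_1=\gamma_k(c)$ in the first third, $u_2=1$ with this constant $c$ in the second, and $u_1=-\gamma_k(c)$ in the last. The displacement is $c\varepsilon_k$ in the coordinate $\sigma$, and $O(R_k)$ in the others. Letting $c$ run from $0$ to $\pm1$, we see that both unit vectors of the $\sigma_1$-axis and both unit vectors of the $\sigma_2$-axis are repeatable variations at $t_0=0$.

*The target.* For $w\in\mathbb C$ put $\theta_k(w)=\arg w/2\pi$ if $|w|\ge R_k/2$, and $\theta_k(w)=0$ otherwise. Define

$$\Delta_k=\min\Bigl\{\frac{h_k}4,\ d_{h_k\mathbb Z}\Bigl(\sigma_1-h_k\sum_{j\le k}\theta_k(y_j)\Bigr)+4^{-k}\sum_{j\le k}d_{\{0,R_k\}}(|y_j|)\Bigr\}.$$

This does not depend on the branches of the arguments. It equals $h_k/4$ whenever $R_k/4\le|y_j|\le3R_k/4$ for some $j\le k$. Hence $\Delta_k$ is $1$-Lipschitz in $\sigma_1$, and its Lipschitz constant in $y$ is at most $k(4^{-k}+8^{-k})$.

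Let $\chi[a,b]$ be the continuous function equal to $1$ on $[a,b]$, equal to $0$ outside $(a/2,2b)$, and linear on the two remaining intervals. Put

$$\omega_k=\varepsilon_k^{1.2}\,\chi[\varepsilon_k^{1.1},\varepsilon_k^{0.75}],\qquad\tilde\omega_k=\varepsilon_k^{1.7}\,\chi[\varepsilon_k^{1.5},\varepsilon_k^{1.1}],$$

$$S=\{\Delta_k\ge\omega_k(\tau)\ \text{ and }\ |\sigma_2|\ge\tilde\omega_k(\tau)\ \text{ for all }k\ge k_0\}.$$

The set $S$ is closed and contains $0$. The supports of the $\omega_k$ are pairwise disjoint, and so are those of the $\tilde\omega_k$. The Lipschitz constants of these functions tend to zero, and $\omega_k<h_k/4$.

Let $C=\{\sigma_1=\sigma_2=0\}$. Take $x\in S$, $v\in C$ with $|v|\le1$, and $t>0$. The point $x+tv$ violates at most one inequality of each kind. As $|x|+t\to0$, their indices tend to infinity, so the violations are $o(1)t$ uniformly in $v$. Below the level $h_k/4$, the function $\Delta_k$ can be increased at unit rate by moving $\sigma_1$. Likewise $|\sigma_2|$ can be increased at unit rate by moving $\sigma_2$. Hence $d_S(x+tv)\le o(1)t$. This proves (b), and shows that Clarke normals vanish on $C$.

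*Optimality.* For controls near $\bar u$ we have $\tau(1)\le\varepsilon_{k_0}^{0.75}$. Suppose that the endpoint of such a control has negative cost, so that $0\le r<\tau$. We show that it is not in $S$. Since $\varepsilon_{k+1}=\varepsilon_k^2$, there is $k\ge k_0$ with $\varepsilon^{1.5}\le\tau\le\varepsilon^{0.75}$, where $\varepsilon=\varepsilon_k$.

On the middle third of an interval of generation $m$ the vector $\zeta$ is constant. The equation for $r$ gives

$$d_{\{0\}\cup\gamma_m([-1,1])}(\zeta)\le(\tau/\ell_m^3)^{1/2},\qquad\zeta_1^2\le\tau/R_m.\tag{8}$$

The contribution of this interval to $\sigma$, and its contribution to $y_j$, are at most $\varepsilon_m|\zeta|^5$ in modulus.

For $m>k$, the bound $|z|\le2$ gives $\varepsilon_m|\zeta|^5\le32\varepsilon_m^{0.95}$. These generations contribute at most $\varepsilon^{1.8}$ in total.

Now let $\tau\le\varepsilon_m^{1.1}$, which holds for all $m<k$. Both bounds in (8) are then small. As the first coordinate of $\gamma_m$ is $1$, we get $|\zeta|\le(\tau/\ell_m^3)^{1/2}$. So $\varepsilon_m|\zeta|^5\le\varepsilon_m^{0.9}\tau^{5/2}$, and these generations contribute at most $\tau^{5/2}\le\varepsilon^{1.8}$ in total.

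If $\tau\le\varepsilon^{1.1}$, this accounts for all generations. Then $|\sigma_2|\le2\varepsilon^{1.8}<\tilde\omega_k(\tau)$, and the endpoint is not in $S$.

If $\tau>\varepsilon^{1.1}$, generation $k$ remains. On its intervals the first bound in (8) is at most $\varepsilon^{0.36}$. Therefore $(\sigma_1,y_1,\dots,y_k)$ is within $\varepsilon^{1.3}$ of a point

$$\Bigl(\varepsilon\sum_{j\le k}\kappa_jc_j,\ \bigl(R_k\kappa_je^{2\pi ic_j\varepsilon/h_k}\bigr)_{j\le k}\Bigr),\qquad\kappa_j\in\{0,1\},\quad|c_j|\le1.$$

The function $\Delta_k$ vanishes at such points. Thus $\Delta_k\le2\varepsilon^{1.3}<\omega_k(\tau)$ at the endpoint, which again is not in $S$. So $\bar u$ is a local solution.

*Absence of multipliers.* Suppose that (i)–(v) hold. The dynamics does not depend on $\tau,\sigma_1,\sigma_2$, so the corresponding components of $p$ are constant. By (v), the components $p_{\sigma_1}$ and $p_{\sigma_2}$ vanish. Since $\xi$ vanishes on $C$, condition (iv) gives $\xi=0$. Hence $\lambda=1$ and $p_\tau=1$, and $u_0=0$ violates (iii). □

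**Remark 4.2.** The same proof shows that two hypotheses of Theorem 3.6 are needed in finite dimensions.

First, use a fixed number $2K$ of intervals in every generation, $K$ for each of $\sigma_1,\sigma_2$, and sum over $j\le K$ in $\Delta_k$. The state space becomes $R^{8+4K}$. The four variations can be performed $K$ times, yet no multiplier satisfies the inequality in (v) for all of them. So repeatability cannot be omitted, and no number of repetitions independent of the dimension can replace it.

Second, keep all the intervals, restrict $c$ to $\{-1,0,1\}$, delete $y$, and put $\Delta_k=\min\{h_k/4,\,d_{h_k\mathbb Z}(\sigma_1)\}$. This gives a problem in $R^8$ in which the four vectors meet every requirement of Definition 3.1 except the continuity of the paths. The conclusion of Theorem 3.6 fails for them.
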